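\documentclass[a4paper,10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Conditionally Evenly Convex Sets, Random Sets\\ and Antichains of Exposed Faces}
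\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonempty closed $L^0$-convex set of random vectors consists of the selections of a random set. We ask when this is true of conditionally evenly convex sets. For a complete atomless probability space and a separable Banach space, it is true of all such sets with a prescribed closure if and only if, almost surely, that closure has no uncountable family of pairwise non-nested exposed faces. A similar criterion decides when all regular conditionally evenly quasi-convex maps with a prescribed lower semicontinuous envelope have a measurable integrand. On the unit interval, in dimension at least two, the statement that all proper maps of this kind have a possibly non-measurable integrand is independent of ZFC.
\end{abstract}

\section{Introduction}

Fenchel \cite{Fe52} called a set \emph{evenly convex} when it can be cut out by strict linear inequalities. Such a set may keep some exposed faces of its closure and lose others, and quasi-convex duality makes use of this freedom \cite{PV,CMMM}. Frittelli and Maggis \cite{FM} moved the notion to the conditional setting, where points, functionals and bounds are random and the inequalities hold almost surely. They obtained a bipolar theorem and, for regular maps with conditionally evenly convex level sets, the representation
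\begin{equation}\label{dual}
\pi(x)=\sup_{x'\in E'}\mathcal{R}(\la x,x'\ra,x'),\qquad
\mathcal{R}(Y,x'):=\inf_{\xi\in E}\{\pi(\xi)\mid\la\xi,x'\ra\geq Y\}.
\end{equation}

When $E$ consists of the random vectors in a separable Banach space, there is a more elementary way of conditioning: choose a set $\Gamma(\omega)$ in each scenario and take its measurable selections. For closed sets the two procedures give the same objects. This goes back to Hiai and Umegaki \cite{HU}, and the version for convergence in probability is proved by L\'epinette and Molchanov \cite{LM}. Jamneshan, Kupper and Zapata \cite[Section 5]{JKZ} match semicontinuous stable maps with normal integrands in the same way. These results rest on closedness or semicontinuity, which are the hypotheses that even convexity is meant to avoid.

\bigskip

In this paper we ask whether a conditionally evenly convex set comes from a random set at all. It need not. Consider
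\begin{equation}\label{disc}
\C=\{x\in L^0(\R^2)\mid \la x,u\ra<1\text{ a.s., for every unit vector }u\in\R^2\}.
\end{equation}
A random point of the unit circle belongs to $\C$ exactly when its law has no atoms. On an atomless probability space no random set can draw this distinction.

In Section \ref{sets} we identify the obstruction (Theorem \ref{main}). On a complete atomless space, all conditionally evenly convex sets with a given closure come from random sets if and only if, almost surely, that closure has no uncountable family of pairwise non-nested exposed faces. In finite dimension this means having countably many exposed faces. In Hilbert space it is strictly weaker (Proposition \ref{geometry}).

In Section \ref{maps} we solve the corresponding problem for maps with a given lower semicontinuous envelope (Theorem \ref{mainmaps}). The criterion for measurable integrands is also the criterion for reducing (\ref{dual}) to one sequence of dual elements. It fails for a monotone, law invariant modification of the entropic risk measure. In Section \ref{wild} we allow non-measurable integrands. This does not help on one large product space, while on $[0,1]$ the answer depends on the axioms of set theory (Theorem \ref{axioms}). Our criteria concern the whole class with a given closure or envelope; when they fail, some members of the class are still representable.

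\bigskip

Several devices come from earlier work. Summing a dense sequence of normals is classical, and it underlies the description of evenly convex sets in separable spaces by Daniilidis and Mart\'{\i}nez-Legaz \cite{DM}. The alternative between countably many chains and a perfect antichain is due, for Borel orders, to Harrington, Marker and Shelah \cite{HMS}. We need it with a measurable parameter, and we obtain it by adapting the argument for open graphs in Feng \cite{Feng}. Transfinite constructions under the continuum hypothesis are familiar in the theory of local operators \cite[Chapter 1]{AZ}, and item 3 of Theorem \ref{axioms} is of that kind. Items 1 and 2 use counting arguments in the tradition of Sierpi\'nski and Freiling \cite{Fr}.

\section{On Conditionally Evenly Convex sets and random sets}\label{sets}

Throughout, $(\Omega,\G,\PP)$ is a \emph{complete} probability space and $V$ is a \emph{separable} real Banach space. We write $L^0$ for the real random variables and $\bar L^0$ for those with values in $[-\infty,\infty]$. We let $E=L^0(V)$, with the topology of convergence in probability, and we let $E'$ be the space of weak$^*$ measurable maps $\Omega\to V^*$. Maps that agree a.s.\ are identified, and the pairing is computed scenario by scenario. Suprema and infima of families of random variables are essential ones. The essential union of a family of events is the union of a suitable countable subfamily.

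This setting includes the module $L^p_{\G}(\mathcal F)$ of \cite{FM} when $1\le p<\infty$, the underlying probability space is a product $\Omega\times\Omega_1$, and $V=L^p(\Omega_1)$ is separable.

\begin{definition}
For $x'\in E'$ and $Y\in L^0$, the set $H(x',Y)=\{x\in E\mid\la x,x'\ra<Y\text{ a.s.}\}$ is a conditional open half space. A set $\C\subseteq E$ is conditionally evenly convex if it is an intersection of conditional open half spaces. We say that $x$ violates the pair $(x',Y)$ on the event $\{\la x,x'\ra\geq Y\}$.
\end{definition}

\begin{remark}
This is the notion of \cite{FM}. There, one bound is attached to each $x'$, and the inequalities are imposed only on the complement $D_\C$ of the largest event on which $\C$ coincides with $E$. An inequality imposed on an event $D$ defines the half space $H(x'\one_D,Y\one_D+\one_{D^c})$. Conversely, let $x_0\in\C\subseteq H(x',Y)$. Then the inequality is vacuous off $D_\C$, and after division by $Y-\la x_0,x'\ra$ its bound is determined by its functional.
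\end{remark}

A \emph{random set} is a set $\Gamma\in\G\otimes\mathcal B(V)$, regarded as the family of its sections $\Gamma(\omega)$. We write $\{x\in\Gamma\}$ for the event $\{\omega\mid x(\omega)\in\Gamma(\omega)\}$, and $L^0(\Gamma)$ for the set of $x\in E$ for which this event is almost sure. We use three known facts.

\begin{description}
\item[(F1)] \cite[Chapter III]{CV} Let $Z$ be Polish. The projection on $\Omega$ of a set in $\G\otimes\mathcal B(Z)$ belongs to $\G$. On any measurable space, a multifunction $N$ with nonempty closed values in $Z$, such that $\{N\cap U\ne\varnothing\}$ is measurable for all open $U$, has a pointwise dense sequence of measurable selections.

\item[(F2)] \cite[Theorem 2.4]{LM} Let $\C\subseteq E$ be nonempty and decomposable, that is, $\one_A\C+\one_{A^c}\C\subseteq\C$ for all $A\in\G$. Then its closure is $L^0(K)$ for a random closed set $K$, which is convex if $\C$ is. Approximating a dense sequence of selections of $K$, we also get a sequence \emph{in $\C$} that is a.s.\ dense in $K(\omega)$.

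\item[(F3)] \cite[Theorem 3.4]{LM} A nonempty random closed convex set is a.s.\ a countable intersection of random closed half spaces. Hence every random closed convex set is a.s.\ of the form $\bigcap_m\{v\mid\la v,x_m'(\omega)\ra<Y_m(\omega)\}$ with $x'_m\in E'$ and $Y_m\in L^0$. (Where it is empty, take $x'_m=0$ and $Y_m=0$.)
\end{description}

An \emph{exposed face} of a convex set is the set of maximizers of some $u\in V^*$, provided this set is nonempty. We allow $u=0$.

\begin{definition}\label{narrow}
Let $O\subseteq V$ be convex. For $v,w\in O$ set
\[
N_O(v)=\{u\in V^*\mid\la z-v,u\ra\le0\ \ \forall z\in O\},\qquad w\preceq v\iff N_O(v)\subseteq N_O(w).
\]
A subset of $O$ is a chain if any two of its points are comparable, and an antichain if no two distinct points are. A closed convex set is \emph{narrow} if all its antichains are countable.
\end{definition}

The relation $\preceq$ on $O$ is unchanged if we compute it in $\cl O$. A closed convex set is narrow exactly when every family of pairwise non-nested exposed faces is countable (Remark \ref{faces}). We now state the results for sets. Their proofs are given in Section \ref{proofs}.

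\begin{theorem}\label{main}
Let $K$ be a random closed convex set with nonempty values. Consider the statements:
\begin{enumerate}
\item Every conditionally evenly convex set with closure $L^0(K)$ equals $L^0(\Gamma)$ for some random set $\Gamma$.
\item Every conditionally evenly convex set with closure $L^0(K)$ is an intersection of countably many conditional open half spaces.
\item $K(\omega)$ is narrow for almost every $\omega$.
\end{enumerate}
Then $(3)\Rightarrow(2)\Rightarrow(1)$, and under $(2)$ the values of $\Gamma$ can be taken evenly convex. If $\PP$ is atomless, the three statements are equivalent.
\end{theorem}

\begin{proposition}\label{geometry}
\begin{enumerate}
\item A closed convex subset of $\R^d$ is narrow if and only if it has countably many exposed faces.
\item The infinite dimensional separable Hilbert space contains a narrow set with continuum many exposed faces.
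\item $V$ contains a bounded narrow set with nonempty interior if and only if some equivalent norm on $V$ has a countable boundary, that is, a sequence $(u_j)$ in the dual unit ball with $\|v\|=\max_j\la v,u_j\ra$ for all $v$.
\end{enumerate}
\end{proposition}

By a theorem of Fonf, an infinite dimensional Banach space with a countable boundary contains a copy of $c_0$ (see \cite[Section 6]{FLP}). So for atomless $\PP$ and $V=L^p[0,1]$, $1\le p<\infty$, statement (1) of Theorem \ref{main} fails for every $K$ whose values are bounded and have nonempty interior.

\section{On Conditionally Evenly Quasi-Convex maps and integrands}\label{maps}

We call $\pi:E\to\bar L^0$ \emph{proper} if $\pi(x_0)<\infty$ a.s.\ for some $x_0\in E$. For proper maps the two assumptions under which \cite{FM} obtains (\ref{dual}) read as follows.

\begin{description}
\item[(REG)] $\pi(x)=\pi(y)$ a.s.\ on $\{x=y\}$, for all $x,y\in E$.
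\item[(EQC)] $\{x\in E\mid\pi(x)\le Y\}$ is conditionally evenly convex for all $Y\in L^0$.
\end{description}

\begin{definition}
An integrand of $\pi$ is a function $\psi:\Omega\times V\to[-\infty,\infty]$ such that, for each $x\in E$, $\pi(x)(\omega)=\psi(\omega,x(\omega))$ for almost every $\omega$. It is called measurable if it is $\G\otimes\mathcal B(V)$-measurable.
\end{definition}

The role of the closure is now played by a function. We call $f:\Omega\times V\to[-\infty,\infty]$ \emph{admissible} if it is measurable and each $f_\omega=f(\omega,\cdot)$ is lower semicontinuous, quasi-convex and not identically $+\infty$. We write $f(x)$ for the random variable $f(\cdot,x(\cdot))$, and $\epi f$ for the random closed set of epigraphs. We say that $\pi$ has \emph{envelope} $f$ if
\[
\epi\pi:=\{(x,Y)\in E\times L^0\mid\pi(x)\le Y\}\quad\text{has closure}\quad L^0(\epi f).
\]

\begin{remark}\label{envelope}
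Every proper map with (REG) and (EQC) has an admissible envelope. By (F2) the closure of $\epi\pi$ is $L^0(\Phi)$, and some sequence $(x_k,T_k)$ in $\epi\pi$ is a.s.\ dense in $\Phi(\omega)$. For rational $\lambda\in[0,1]$ and $q\geq0$, the pairs $(\lambda x_k+(1-\lambda)x_l,\,(T_k\vee T_l)+q)$ belong to $\epi\pi$. Hence $\Phi(\omega)$ is a.s.\ the epigraph of a lower semicontinuous quasi-convex function $f_\omega$. Pasting $x$ on $\{\pi(x)<\infty\}$ with $x_0$ elsewhere shows that $f(x)\le\pi(x)$ for all $x$.
\end{remark}

Deleting a face from one level set deletes it from all the lower level sets as well, and this may change the envelope. The next definition singles out the faces for which it does not.

\begin{definition}
Let $\varphi:V\to[-\infty,\infty]$ be quasi-convex and $r\in\R$. A point $v\in\{\varphi<r\}$ is $r$-removable if there is $u\in N_{\{\varphi<r\}}(v)$ such that
\begin{equation}\label{removable}
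\inf\{\varphi(w)\mid\la w-v,u\ra<0\}=\inf_V\varphi .
\end{equation}
\end{definition}

\begin{theorem}\label{mainmaps}
Let $f$ be admissible, and let $\Pi(f)$ be the class of proper maps with (REG), (EQC) and envelope $f$. Consider the statements:
\begin{enumerate}
\item Every $\pi\in\Pi(f)$ has a measurable integrand.
\item For every $\pi\in\Pi(f)$ there is a sequence $(x_m')$ in $E'$ such that
\[
\pi(x)=\sup_m\mathcal R(\la x,x_m'\ra,x_m')\quad\text{for all }x\in E.
\]
\item For almost every $\omega$ and all $r\in\R$, every antichain of $\{f_\omega<r\}$ that consists of $r$-removable points is countable.
\end{enumerate}
Then $(3)\Rightarrow(2)\Rightarrow(1)$, and under $(2)$ the integrand can be chosen so that all the sets $\{\psi(\omega,\cdot)\le t\}$ are evenly convex. If $\PP$ is atomless, the three statements are equivalent.
\end{theorem}

Monotonicity and law invariance are no substitute for condition (3).

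\begin{example}
Let $\PP$ be atomless, and let $V=\R^2$ describe payoffs in two equally likely future states. The entropic risk is $\rho(v)=\log\frac12(e^{-v_1}+e^{-v_2})$. Put $f=\rho+\one_{\{\rho>0\}}$. Let $\Delta(x)$ be the essential union of the events $\{x=v\}$ over all $v$ with $\rho(v)=0$, and set
\[
\pi(x)=f(x)+\one_{\Delta(x)}.
\]
This map is finite and regular, and the law of $\pi(x)$ depends only on the law of $x$. It is decreasing, because $\rho$ is strictly decreasing in each coordinate. Since $\{\rho\le0\}$ is strictly convex,
\[
\{\pi\le Y\}=\{x\mid f(x)\le Y\}\cap\bigcap_{\rho(v)=0}\{x\mid\la x-v,\nabla\rho(v)\ra<0\text{ on }\{Y<1\}\},
\]
so (EQC) holds by (F3). However, for $x$ with values in the curve $\{\rho=0\}$ we have $\pi(x)=1$ if $x$ is constant and $\pi(x)=0$ if its law has no atoms. Embedding the Cantor set in this curve, we see from Lemma \ref{fubini} that $\pi$ has no measurable integrand. The same lemma applies to the set (\ref{disc}).
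\end{example}

\section{On non-measurable integrands}\label{wild}

One may hope to recover a scenario by scenario description by giving up measurability. Let $\D=\{0,1\}^{\mathbb N}$ be the Cantor group with its Haar probability. We consider two hypotheses on Lebesgue measure.

\begin{description}
\item[(Add)] Every union of fewer than continuum many null sets is null.
\item[(Cov)] There is a non-null set $T$ such that $[0,1]$ cannot be covered by $|T|$ null sets.
\end{description}

The first follows from the continuum hypothesis. The second is the inequality $\mathrm{non}(\mathcal N)<\mathrm{cov}(\mathcal N)$, which holds in the random real model \cite{BJ}.

\begin{theorem}\label{axioms}
\begin{enumerate}
\item Let $\Omega=\D^{\omega_2}$ with the completed product measure. If an admissible $f$ fails condition (3) of Theorem \ref{mainmaps}, then some $\pi\in\Pi(f)$ has no integrand, measurable or not.
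\item Under (Cov), the same holds on $\Omega=[0,1]$ with Lebesgue measure.
\item Under (Add), on $\Omega=[0,1]$ with Lebesgue measure every proper map with (REG) and (EQC) has an integrand $\psi$ for which all the sets $\{\psi(\omega,\cdot)\le t\}$ are evenly convex.
\end{enumerate}
\end{theorem}

The function equal to $0$ on a two-dimensional closed disc and to $+\infty$ elsewhere fails condition (3). This gives:

\begin{corollary}
Let $\Omega=[0,1]$ with Lebesgue measure and $\dim V\geq2$. If ZFC is consistent, it neither proves nor refutes that every proper map with (REG) and (EQC) has an integrand.
\end{corollary}

\section{Proofs}\label{proofs}

The dual unit ball $B^*$ carries the weak$^*$ topology, so it is compact and metrizable. We order $\D$ coordinatewise. Three lemmas that involve no convexity are proved in the Appendix.

\begin{lemma}\label{normals}
Let $K$ be a random closed convex set.
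\begin{enumerate}
\item On $\{K\neq\varnothing\}$ there is a measurable selection $c$ of $K$ such that every $u\in N_{K(\omega)}(c(\omega))$ is constant on $K(\omega)$.
\item There are measurable maps $n:K\to B^*$ and $e:K\to\D$ such that $n(\omega,v)\in N_{K(\omega)}(v)$ and, for $v,w\in K(\omega)$,
\begin{equation}\label{order}
w\preceq v\iff\la w-v,n(\omega,v)\ra=0\iff e(\omega,w)\le e(\omega,v).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $\{K\ne\varnothing\}$, where (F1) gives a dense sequence $(c_i)$ of selections.

1. Put $c=\sum_i\lambda_ic_i$, where the $\lambda_i$ are proportional to $2^{-i}(1+\|c_i\|)^{-1}$ and sum to one. If $u$ is normal at $c(\omega)$, the terms of $\sum_i\lambda_i\la c_i-c,u\ra=0$ are nonpositive at $\omega$, so they all vanish.

2. The set $N(\omega,v)=N_{K(\omega)}(v)\cap B^*$ is nonempty and compact. Let $Z\subseteq B^*$ be closed, with countable dense subset $Z_0$. By compactness,
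\[
N(\omega,v)\cap Z\ne\varnothing\iff\inf_{u\in Z_0}\max_{i\le m}\la c_i(\omega)-v,u\ra\le0\quad\text{for all }m.
\]
This condition is measurable in $(\omega,v)$. Open subsets of $B^*$ are countable unions of closed sets, so (F1) gives a dense sequence $(u_k)$ of measurable selections of $N$. Put $n=\sum_{k\geq1}2^{-k}u_k$. Since $\la w-v,u_k(\omega,v)\ra\le0$ for all $k$, we have $\la w-v,n(\omega,v)\ra=0$ if and only if $\la w-v,u\ra=0$ for all $u\in N(\omega,v)$. This says that $w\preceq v$.

Let $(Z_k)$ be the closures of the sets of a countable base of $B^*$. Put $e_k(\omega,v)=1$ if $N(\omega,v)\cap Z_k=\varnothing$, and $e_k(\omega,v)=0$ otherwise. If $N(\omega,v)\subseteq N(\omega,w)$, then $e(\omega,w)\le e(\omega,v)$. If not, some $Z_k$ meets $N(\omega,v)$ and misses $N(\omega,w)$, and the inequality fails at $k$.
\end{proof}

\begin{remark}\label{faces}
Let $K$ be deterministic. By (\ref{order}), $F(v)=\{w\mid w\preceq v\}$ is the smallest exposed face containing $v$, and $w\preceq v$ means $F(w)\subseteq F(v)$. Every exposed face $F$ equals $F(c)$, where $c$ is given by item 1 applied to $F$. This proves the description of narrow sets given after Definition \ref{narrow}.
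\end{remark}

\begin{notation}\label{AR}
Given a random closed convex set $K$ and a random set $R\subseteq K$, apply Lemma \ref{dichotomy} to $R$ and $e$. We denote the resulting event by $A(R)$ and the resulting map by $g$. For a $\D$-valued random variable $\tau$, define on $A(R)$
\[
g_\tau(\omega)=g(\omega,\tau(\omega)),\qquad n_\tau(\omega)=n(\omega,g_\tau(\omega)),
\]
and set both equal to $0$ elsewhere. Points of $\D$ are regarded as constant random variables. By (\ref{order}),
\begin{equation}\label{key}
A(R)\cap\{\la g_\eta-g_\tau,n_\tau\ra\geq0\}=A(R)\cap\{\eta=\tau\}.
\end{equation}
\end{notation}

\begin{lemma}\label{reduction}
Let $R\subseteq K$ be as above, with $\PP(A(R))=0$. Let $\HH$ be a family of pairs $(x',Y)$, each of which satisfies $\sup_{v\in K(\omega)}\la v,x'(\omega)\ra\le Y(\omega)$ a.s. Then there is a countable $\HH^0\subseteq\HH$ such that, for every $x\in E$ and $(x',Y)\in\HH$, almost surely on $\{x\in R,\ \la x,x'\ra\geq Y\}$ the point $x$ violates some pair of $\HH^0$.
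\end{lemma}

\begin{proof}
By Lemma \ref{dichotomy}, $R(\omega)=\bigcup_jR_j(\omega)$ a.s., where each $R_j$ is a random set whose sections are chains. Put $h=\sum_k2^{-k}e_k\geq0$. By (\ref{order}), if $v,w$ are comparable and $h(\omega,w)\le h(\omega,v)$, then $w\preceq v$.

Fix $j$. To each $x\in E$ and $(x',Y)\in\HH$ attach the random variable equal to $h(\cdot,x)$ on $\{x\in R_j,\ \la x,x'\ra\geq Y\}$ and to $-1$ elsewhere. Lemma \ref{cofinal} selects countably many of these variables. Let them come from the triples $(x_i,x_i',Y_i)$.

Now take any $x$ and $(x',Y)$. For almost every $\omega$ in $\{x\in R_j,\ \la x,x'\ra\geq Y\}$ there is $i$ such that, at $\omega$,
\[
x_i\in R_j,\qquad\la x_i,x_i'\ra\geq Y_i,\qquad h(\cdot,x)\le h(\cdot,x_i).
\]
The first and third relations give $x(\omega)\preceq x_i(\omega)$. The second, with the hypothesis on $\HH$, shows that $x_i'(\omega)$ is normal to $K(\omega)$ at $x_i(\omega)$. It is therefore normal at $x(\omega)$ too, and $\la x,x_i'\ra=\la x_i,x_i'\ra\geq Y_i$ at $\omega$. Let $\HH^0$ consist of the pairs $(x_i',Y_i)$ obtained for all $j$.
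\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$(3)\Rightarrow(2)$. By (3), $A(K)$ is null. Let $\C$ be conditionally evenly convex with closure $L^0(K)$, and let $\HH$ consist of all pairs with $\C\subseteq H(x',Y)$. Some sequence in $\C$ is a.s.\ dense in $K(\omega)$, so Lemma \ref{reduction} applies with $R=K$. It yields
\[
\C=L^0(K)\cap\bigcap_{(x',Y)\in\HH^0}H(x',Y),
\]
and we conclude by (F3).

$(2)\Rightarrow(1)$. If $\C=\bigcap_mH(x'_m,Y_m)$, take $\Gamma(\omega)=\bigcap_m\{v\mid\la v,x_m'(\omega)\ra<Y_m(\omega)\}$.

$(1)\Rightarrow(3)$, for atomless $\PP$. Suppose (3) fails. A countable union of chains has only countable antichains, so $A=A(K)$ has positive probability. The set
\[
\C=L^0(K)\cap\bigcap_{\sigma\in\D}\{x\mid\la x-g_\sigma,n_\sigma\ra<0\text{ a.s.\ on }A\}
\]
is conditionally evenly convex by (F3). Let $c$ be as in Lemma \ref{normals}. For $\omega\in A$ the functional $n_\sigma(\omega)$ is not constant on $K(\omega)$, by (\ref{key}). Hence it is not maximal at $c(\omega)$, that is, $\la c-g_\sigma,n_\sigma\ra<0$ on $A$. It follows that $(1-t)x+tc\in\C$ for all $x\in L^0(K)$ and $0<t\le1$. So $\C$ has closure $L^0(K)$.

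Assume that $\C=L^0(\Gamma)$ for a random set $\Gamma$, and put $S=\{(\omega,\sigma)\in A\times\D\mid g(\omega,\sigma)\in\Gamma(\omega)\}$. If the law of $\tau$ on $A$ has no atoms, then $g_\tau\one_A+c\one_{A^c}\in\C$ by (\ref{key}). Thus $(\omega,\tau(\omega))\in S$ a.s.\ on $A$. For $\sigma\in\D$ let $B=\{\omega\mid(\omega,\sigma)\in S\}$. Then $g_\sigma\one_B+c\one_{B^c}\in L^0(\Gamma)=\C$, which forces $\PP(B)=0$. As $S$ is measurable, this contradicts Lemma \ref{fubini}.
\end{proof}

\paragraph{The geometry of narrow sets.}

\begin{lemma}\label{active}
Let $\mathcal A$ be a set of continuous affine functions on $V$ that is compact for pointwise convergence, and suppose that $a(v_0)>0$ for some $v_0$ and all $a\in\mathcal A$. Put $K=\{v\mid a(v)\geq0\ \forall a\in\mathcal A\}$ and $\mathcal A(v)=\{a\in\mathcal A\mid a(v)=0\}$. Then, in $K$, $w\preceq v$ if and only if $\mathcal A(v)\subseteq\mathcal A(w)$.
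\end{lemma}

\begin{proof}
If $w\preceq v$, every $a\in\mathcal A(v)$ is minimal over $K$ at $v$, hence at $w$. Conversely, let $\mathcal A(v)\subseteq\mathcal A(w)$, let $\varepsilon>0$ and put $d=v-w+\varepsilon(v_0-v)$. The function $\ell(a)=a(v+d)-a(v)$ is continuous on $\mathcal A$ and positive on $\mathcal A(v)$. On the compact set $\{\ell\le0\}$, the values $a(v)$ are therefore bounded away from zero, and $\ell$ is bounded. So $v+\lambda d\in K$ for small $\lambda>0$. Every $u\in N_K(v)$ thus satisfies $\la d,u\ra\le0$. Letting $\varepsilon\to0$ gives $\la v-w,u\ra\le0$, whence $u\in N_K(w)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{geometry}]
1. Among uncountably many exposed faces, uncountably many have the same dimension. Distinct faces of equal dimension are not nested. The converse is clear.

2. Let $V=H^1[0,1]$, so that $|v(t)-v(s)|\le\|v'\|_2|t-s|^{1/2}$. For $k\geq1$ let $D_k=\{j/k^4\mid0\le j\le k^4\}$. Let $\mathcal A$ consist of the evaluations $v\mapsto v(t)$, $t\in[0,1]$, and of the countably many functions
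\begin{align}
&v(t)-k^{-1}v(0)+k^{-2}, && t\in D_k,\label{c1}\\
&v(0)+k^{-1}(v(t)-v(s))+k^{-2}, && s<t\text{ in }D_k.\label{c2}
\end{align}
The evaluations form a norm compact set, and each $k$ contributes finitely many functions within distance $O(1/k)$ of it. So $\mathcal A$ is compact, and Lemma \ref{active} applies with $v_0\equiv1$.

If $v\in K$ has no zero, then $\mathcal A(v)$ is a finite set of functions (\ref{c1}), (\ref{c2}). There are countably many such sets.

Suppose instead that $v\in K$ has a zero. Some $t\in D_k$ then has $v(t)\le\|v'\|_2k^{-2}$, and (\ref{c1}) gives $v(0)\le(\|v'\|_2+1)/k$. This holds for all $k$, so $v(0)=0$. Now (\ref{c2}) gives $v(t)-v(s)\geq-1/k$ for $s<t$ in $D_k$, and by continuity $v$ is nondecreasing. Hence none of (\ref{c1}), (\ref{c2}) vanishes at $v$, and $\mathcal A(v)$ consists of the evaluations on an interval $[0,\theta]$. These points form a single chain, so $K$ is narrow. Every $\theta\in[0,1]$ occurs, for $v(t)=(t-\theta)^+$. By Remark \ref{faces}, $K$ has continuum many exposed faces.

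3. Let $K$ be bounded and narrow, with $0$ in its interior. Lemma \ref{dichotomy}, on a one-point probability space, shows that $\partial K$ is a countable union of chains. For $v\in\partial K$ the set
\[
M(v)=\{u\in V^*\mid u\le1\text{ on }K,\ \la v,u\ra=1\}
\]
is nonempty and weak$^*$ compact, and $w\preceq v$ implies $M(v)\subseteq M(w)$. So the sets $M(v)$ along the $j$-th chain have a common element $u_j$. The functionals $\pm u_j$ form a boundary for the norm with unit ball $K\cap(-K)$.

Conversely, let $(u_j)_{j\geq1}$ be a boundary. Apply Lemma \ref{active}, with $v_0=0$, to the pointwise closure $\mathcal A$ of the functions $a_j=1-(1+1/j)u_j$. The set $K$ contains the ball of radius $1/2$, and every $v\in K$ has $\|v\|<1$. Only finitely many $a_j$ vanish at such a $v$. The other members of $\mathcal A$ have the form $1-u$ with $\|u\|\le1$, and do not vanish there. So there are countably many sets $\mathcal A(v)$, and $K$ is narrow.
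\end{proof}

\paragraph{Level sets and removable points.}

\begin{lemma}\label{levels}
Let $\pi$ be proper with (REG) and (EQC), and let $r\in\R$. Let $\HH_r$ be the family of pairs $(x',Y)$ such that, for all $z\in E$, $\la z,x'\ra<Y$ a.s.\ on $\{\pi(z)\le r\}$. Then, for every $x\in E$, the event $\{\pi(x)>r\}$ is the essential union of the events $\{\la x,x'\ra\geq Y\}$, $(x',Y)\in\HH_r$.
\end{lemma}

\begin{proof}
Each of these events is a.s.\ contained in $\{\pi(x)>r\}$. Let $D$ be the complement of their essential union. We must show that $\pi(x)\le r$ on $D$.

Let $B$ be the essential union of the events $\{\pi(z)\le r\}$, $z\in E$. Countable pasting gives $z_0$ with $\pi(z_0)\le r$ on $B$ and $\pi(z_0)<\infty$ off $B$. Choose $Y^*\in L^0$ with $Y^*=r$ on $B$ and $\pi(z_0)\le Y^*$. Write $U=\{z\mid\pi(z)\le Y^*\}=\bigcap_iH(x_i',Y_i)$.

Any $z$, pasted with $z_0$ off $\{\pi(z)\le r\}$, gives an element of $U$. Hence the pairs $(x_i',Y_i)$ belong to $\HH_r$. So does $(0,\one_B)$. It follows that $D\subseteq B$ a.s.\ and that $x\one_D+z_0\one_{D^c}\in U$. By (REG), $\pi(x)\le r$ on $D$.
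\end{proof}

For admissible $f$ and $r\in\R$, let $K_r(\omega)=\cl\{f_\omega<r\}$, and let $R^r(\omega)$ be the set of $r$-removable points of $f_\omega$. We check that both are random sets. If $(v_k,t_k)$ is a dense sequence of selections of $\epi f$, then $K_r(\omega)=\cl\{v_k(\omega)\mid t_k(\omega)<r\}$, so $K_r$ is a random closed convex set. Let $n$ be the map of Lemma \ref{normals} for $K_r$. By (\ref{order}), if $u$ is normal at $v$ and $w\in K_r(\omega)$ has $\la w-v,u\ra<0$, then $\la w-v,n(\omega,v)\ra<0$. A minimizing sequence of $f_\omega$ eventually lies in $K_r(\omega)$ when this set is nonempty. So \emph{(\ref{removable}) holds for some normal $u$ if and only if it holds for $u=n(\omega,v)$}. Since the half space in (\ref{removable}) is open,
\[
R^r=\Big\{(\omega,v)\ \Big|\ f(\omega,v)<r,\ \ \inf\{t_k(\omega)\mid\la v_k(\omega)-v,n(\omega,v)\ra<0\}=\inf_kt_k(\omega)\Big\},
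\]
which is measurable. Below, Notation \ref{AR} refers to $R^r\subseteq K_r$.

\begin{lemma}\label{construction}
Suppose that $f$ fails condition (3) of Theorem \ref{mainmaps}. Then $A=A(R^r)$ has positive probability for some rational $r$. For every family $\mathcal T$ of $\D$-valued random variables there is $\pi\in\Pi(f)$ such that
\begin{enumerate}
\item[(a)] $\pi(g_\tau)=r$ a.s.\ on $A$, if $\tau\in\mathcal T$;
\item[(b)] $\pi(g_\eta)<r$ a.s.\ on $A$, if $\PP(A\cap\{\eta=\tau\})=0$ for all $\tau\in\mathcal T$.
\end{enumerate}
\end{lemma}

\begin{proof}
An uncountable antichain of $s$-removable points has an uncountable part inside $\{f_\omega<r\}$ for some rational $r<s$. A normal at level $s$ is still normal at level $r$, so this part is an antichain of $r$-removable points. If $A(R^r)$ were null for all rational $r$, condition (3) would therefore hold. Fix $r$ with $\PP(A)>0$.

Let $\Delta(x)$ be the essential union of the events $A\cap\{\la x-g_\tau,n_\tau\ra\geq0\}$, $\tau\in\mathcal T$. Define
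\[
\pi(x)=f(x)\vee r\ \text{ on }\Delta(x),\qquad\pi(x)=f(x)\ \text{ elsewhere}.
\]
Then (REG) holds, and (a), (b) follow from (\ref{key}). Moreover,
\[
\{\pi\le Y\}=\{x\mid f(x)\le Y\}\cap\bigcap_{\tau\in\mathcal T}\{x\mid\la x-g_\tau,n_\tau\ra<0\text{ a.s.\ on }A\cap\{Y<r\}\},
\]
so (EQC) holds by (F3).

It remains to identify the envelope. The set $L^0(\epi f)$ is closed and nonempty, and it contains $\epi\pi$. Take $(x,Y)\in L^0(\epi f)$ and $\varepsilon>0$. Let $c$ be the selection given by Lemma \ref{normals} for $L(\omega)=\{f_\omega\le Y(\omega)+\varepsilon\}$. Consider $\tau\in\mathcal T$ and $\omega\in A\cap\{f(x)\le Y,\ Y+\varepsilon<r\}$. The function $\la\cdot-g_\tau(\omega),n_\tau(\omega)\ra$ is nonpositive on $L(\omega)\subseteq K_r(\omega)$. It is negative somewhere on $L(\omega)$, because $g_\tau(\omega)$ is removable and $Y(\omega)+\varepsilon>\inf f_\omega$. It is therefore negative at $c(\omega)$.

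For $0<t\le1$ the point $x_t=(1-t)x+tc$ thus belongs to $L^0(L)$, and $\Delta(x_t)\cap\{Y+\varepsilon<r\}$ is null. Hence $(x_t,Y+\varepsilon)\in\epi\pi$. In particular $\pi$ is proper. Letting $t\to0$ and then $\varepsilon\to0$ shows that its envelope is $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainmaps}]
\emph{Step 1: $(3)\Rightarrow(2)$.} Let $\pi\in\Pi(f)$, take $(x_k,T_k)$ as in Remark \ref{envelope}, and fix a rational $r$. For $(x',Y)\in\HH_r$ we have, almost surely,
\[
\la x_k,x'\ra<Y\quad\text{for all }k\text{ with }T_k<r.
\]
These $x_k(\omega)$ are dense in $K_r(\omega)$, so $\HH_r$ satisfies the hypothesis of Lemma \ref{reduction} for $K_r$. When $K_r(\omega)\ne\varnothing$, they also include a minimizing sequence of $f_\omega$. Hence, almost surely on $\{f(x)<r,\ \la x,x'\ra\geq Y\}$, the functional $x'(\omega)$ is normal at $x(\omega)$ and satisfies (\ref{removable}). That is, $x\in R^r$ on this event.

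By (3), $A(R^r)$ is null. Lemmas \ref{reduction} and \ref{levels} now give a countable $\HH_r^0\subseteq\HH_r$ such that every $x$ violates some pair of $\HH_r^0$ almost surely on $\{f(x)<r<\pi(x)\}$. We enlarge $\HH_r^0$ by the pairs that (F3) provides for the random set $\{f_\omega\le r\}$. They belong to $\HH_r$ because $f(z)\le\pi(z)$ for all $z$. Then every $x$ violates some pair of $\HH_r^0$ almost surely on $\{\pi(x)>r,\ f(x)\ne r\}$.

Let $(x_m')$ list the functionals occurring in the families $\HH_r^0$, $r\in\mathbb Q$. Suppose that $(x',Y)\in\HH_r$ and $\la\xi,x'\ra\geq\la x,x'\ra$. Then $\pi(\xi)>r$ wherever $x$ violates $(x',Y)$, so $\mathcal R(\la x,x'\ra,x')\geq r$ there. Thus, almost surely, $\sup_m\mathcal R(\la x,x_m'\ra,x_m')$ dominates every rational $r<\pi(x)$ other than $f(x)$. It therefore dominates $\pi(x)$. The opposite inequality follows by taking $\xi=x$.

\medskip

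\noindent\emph{Step 2: $(2)\Rightarrow(1)$.} Put $\rho_m(x)=\mathcal R(\la x,x_m'\ra,x_m')$. For $x,z\in E$ we have
\begin{equation}\label{mono}
\rho_m(x)\le\rho_m(z)\quad\text{a.s.\ on }B=\{\la x,x_m'\ra\le\la z,x_m'\ra\}.
\end{equation}
Indeed, if $\xi$ is feasible in the infimum defining $\rho_m(z)$, then $\xi\one_B+x\one_{B^c}$ is feasible for $\rho_m(x)$, and (REG) applies.

Fix $m$ and a rational $r$. Attach to each $z\in E$ the random variable equal to $\la z,x_m'\ra$ on $\{\rho_m(z)\le r\}$ and to $-\infty$ elsewhere. Let $(Z_i)$ be the countable subfamily given by Lemma \ref{cofinal}, and put
\[
\Gamma_{m,r}(\omega)=\{v\mid\la v,x_m'(\omega)\ra\le Z_i(\omega)\text{ for some }i\}.
\]
This is a random set. Each section is empty, the whole space, or an open or closed half space. By Lemma \ref{cofinal} and (\ref{mono}), $\{\rho_m(x)\le r\}=\{x\in\Gamma_{m,r}\}$ a.s.\ for every $x$. Hence
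\[
\psi(\omega,v)=\sup\{r\in\mathbb Q\mid v\notin\Gamma_{m,r}(\omega)\text{ for some }m\}
\]
is a measurable integrand of $\pi$. The sets $\{\psi(\omega,\cdot)\le t\}=\bigcap_{r>t}\bigcap_m\Gamma_{m,r}(\omega)$ are evenly convex.

\medskip

\noindent\emph{Step 3: $(1)\Rightarrow(3)$, for atomless $\PP$.} If (3) fails, apply Lemma \ref{construction} with $\mathcal T$ the family of constants. For any integrand $\psi$ of the resulting map, the set
\begin{equation}\label{S}
S=\{(\omega,\sigma)\in A\times\D\mid\psi(\omega,g(\omega,\sigma))<r\}
\end{equation}
is discriminating in the sense of Lemma \ref{fubini}. So $\psi$ is not measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{axioms}]
1. Let $\xi_\alpha$, $\alpha<\omega_2$, be the coordinates. Apply Lemma \ref{construction} with $\mathcal T=\{\xi_\alpha\mid\alpha<\omega_1\}$. Suppose that $\pi$ has an integrand, and define $S$ by (\ref{S}). Choose an event $A'\subseteq A$ of positive probability that depends only on a countable set $I$ of coordinates. By (a) and (b), for each $\alpha<\omega_2$ there is a null set $M_\alpha$, in the $\sigma$-algebra generated by a countable set $I_\alpha$ of coordinates, such that
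\begin{equation}\label{split}
(\omega,\xi_\alpha(\omega))\in S\iff\alpha\geq\omega_1,\qquad\text{for all }\omega\in A'\setminus M_\alpha.
\end{equation}
Pick $\beta\in[\omega_1,\omega_2)$ outside $I\cup\bigcup_{\alpha<\omega_1}I_\alpha$. Then pick $\alpha<\omega_1$ outside $I_\beta$. Let $\vartheta:\Omega\to\Omega$ overwrite coordinate $\beta$ with coordinate $\alpha$.

By the choice of $\beta$, $\vartheta^{-1}(A')=A'$ and $\vartheta^{-1}(M_\alpha)=M_\alpha$. By the choice of $\alpha$, the map $\vartheta$ preserves the joint law of the coordinates in $I_\beta$, so $\vartheta^{-1}(M_\beta)$ is null. Hence the range of $\vartheta$ meets $A'\setminus(M_\alpha\cup M_\beta)$. At such a point $\xi_\alpha=\xi_\beta$, and the two instances of (\ref{split}) contradict each other.

2. Argue as in Step 3 above, using item 2 of Lemma \ref{fubini}.

3. On $[0,1]$ the sets $E$, $E'$ and $L^0$ have cardinality at most that of the continuum, $\mathfrak c$. List $E$ as $(x_\alpha)_{\alpha<\mathfrak c}$. List the triples $(x',Y,r)$ with $r\in\mathbb Q$ and $(x',Y)\in\HH_r$ as $(x_\beta',Y_\beta,r_\beta)_{\beta<\mathfrak c}$. Fix versions of all these, and a version $p_\alpha$ of $\pi(x_\alpha)$. By the definition of $\HH_r$ and (Add), for each $\gamma<\mathfrak c$ the set
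\[
M_\gamma=\bigcup_{\alpha,\beta\le\gamma}\{p_\alpha\le r_\beta,\ \la x_\alpha,x_\beta'\ra\geq Y_\beta\}
\]
is null. Define
\[
\psi(\omega,v)=\sup\{r_\beta\mid\omega\notin M_\beta,\ \la v,x_\beta'(\omega)\ra\geq Y_\beta(\omega)\}.
\]
Each set $\{\psi(\omega,\cdot)\le t\}$ is cut out by strict linear inequalities. Let $\omega\notin M_\alpha$, and let $\beta$ contribute to $\psi(\omega,x_\alpha(\omega))$. Then $\omega\notin M_{\max(\alpha,\beta)}$, so $r_\beta<p_\alpha(\omega)$. Thus $\psi(\cdot,x_\alpha)\le p_\alpha$ off $M_\alpha$.

Conversely, for rational $r$, Lemma \ref{levels} covers $\{p_\alpha>r\}$, up to a null set, by countably many events $\{\la x_\alpha,x_\beta'\ra\geq Y_\beta\}$ with $r_\beta=r$. Discarding the corresponding sets $M_\beta$, we get $\psi(\cdot,x_\alpha)\geq r$ a.s.\ on $\{p_\alpha>r\}$. So $\psi(\cdot,x_\alpha)=p_\alpha$ a.s.
\end{proof}

\section{Appendix}

\begin{lemma}\label{cofinal}
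Every family $\mathcal Z\subseteq\bar L^0$ has a countable subfamily $(Z_i)$ with this property: for each $Z\in\mathcal Z$ and almost every $\omega$, there is $i$ with $Z(\omega)\le Z_i(\omega)$.
\end{lemma}

\begin{proof}
Let $M$ be the essential supremum of $\mathcal Z$. Take a countable subfamily with supremum $M$, and another that realizes the essential union of the events $\{Z=M\}$, $Z\in\mathcal Z$. For a given $Z$, the first serves on $\{Z<M\}$ and the second on $\{Z=M\}$.
\end{proof}

\begin{lemma}\label{dichotomy}
Let $R$ be a random set and let $e:R\to\D$ be measurable. Preorder $R(\omega)$ by comparing the values of $e(\omega,\cdot)$. Then there are an event $A$, random sets $R_j\subseteq R$ $(j\in\mathbb N)$ and a measurable map $g:A\times\D\to V$ such that:
\begin{enumerate}
\item all $R_j(\omega)$ are chains, and $R(\omega)=\bigcup_jR_j(\omega)$ for almost every $\omega\notin A$;
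\item for $\omega\in A$ and $\sigma\ne\sigma'$, the points $g(\omega,\sigma)$ and $g(\omega,\sigma')$ belong to $R(\omega)$ and are incomparable.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a convenient topology.} The sets $R$ and $\{e_k=1\}$ involve only countably many events of $\G$. So there are a measurable $\phi:\Omega\to\D$, a Borel set $Z\subseteq\D\times V$ and a Borel map $e^0:Z\to\D$ such that
\[
R=\{(\omega,v)\mid(\phi(\omega),v)\in Z\},\qquad e(\omega,v)=e^0(\phi(\omega),v).
\]
By \cite[Theorems 13.1 and 13.11]{Ke}, $Z$ has a finer Polish topology, with the same Borel sets, in which $e^0$ is continuous. Fix a complete metric and a countable base $(U_k)$ of nonempty open sets. Compare points of $Z$ through $e^0$. The incomparable pairs then form an open subset of $Z^2$. We identify $R(\omega)$ with the closed set $\{(s,v)\in Z\mid s=\phi(\omega)\}$, and so regard $R$ as a measurable subset of $\Omega\times Z$.

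\medskip

\noindent\emph{Step 2: exhausting the chains.} Consider the sequences of events $(A_k)$ for which $R\cap\bigcup_k(A_k\times U_k)$ is a countable union of measurable sets whose sections are chains. This class is nonempty and closed under termwise countable unions. Hence one of its members maximizes $\sum_k2^{-k}\PP(A_k)$. For this member put $Q=R\setminus\bigcup_k(A_k\times U_k)$. The sections of $Q$ are closed.

The set $B_k=\{\omega\mid Q(\omega)\cap U_k\text{ is a chain}\}$ belongs to $\G$, since its complement is the projection of a measurable subset of $\Omega\times Z^2$. The sequence $(A_k\cup B_k)$ is again in our class, so $B_k\subseteq A_k$ a.s. But $Q(\omega)\cap U_k=\varnothing$ on $A_k$. Therefore, outside a null set $M$, every nonempty $Q(\omega)\cap U_k$ contains two incomparable points. Put $A=\{Q\ne\varnothing\}\setminus M$. Item 1 follows.

\medskip

\noindent\emph{Step 3: a Cantor scheme.} For $\omega\in A$ we define indices $k_t(\omega)$, where $t$ runs over the finite binary words. Let $k_\varnothing(\omega)$ be the first $k$ such that $U_k$ meets $Q(\omega)$. Given $k_t(\omega)$, let $(k_{t0}(\omega),k_{t1}(\omega))$ be the first pair $(i,j)$, in a fixed enumeration, such that:
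\begin{itemize}
\item $U_i$ and $U_j$ meet $Q(\omega)$;
\item they have diameter at most $2^{-|t|}$, and their closures lie in $U_{k_t(\omega)}$;
\item every point of $U_i$ is incomparable with every point of $U_j$.
\end{itemize}
Such a pair exists by Step 2 and the openness of incomparability. The indices are measurable by (F1).

Fix points $z_k\in U_k$. For $\sigma\in\D$, the points $z_{k_t(\omega)}$ converge as $t$ runs through the initial segments of $\sigma$. The limit is measurable in $(\omega,\sigma)$. It lies in the closed set $Q(\omega)$ and in each of these sets $U_{k_t(\omega)}$. Its $V$-coordinate is the required $g(\omega,\sigma)$.
\end{proof}

\begin{lemma}\label{fubini}
Let $\PP(A)>0$. Call $S\subseteq A\times\D$ discriminating if, for $\D$-valued random variables $\tau$,
\begin{align*}
(\omega,\tau(\omega))\notin S\ \text{ for almost every }\omega\in A,&\quad\text{whenever $\tau$ is constant},\\
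(\omega,\tau(\omega))\in S\ \text{ for almost every }\omega\in A,&\quad\text{whenever the law of $\tau$ on $A$ has no atoms}.
\end{align*}
\begin{enumerate}
\item If $\PP$ is atomless, no discriminating set belongs to $\G\otimes\mathcal B(\D)$.
\item If $\Omega=[0,1]$ with Lebesgue measure and (Cov) holds, there is no discriminating set.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\mu$ be the Haar probability, and let $\xi$ be a $\D$-valued random variable whose law has no atoms. Suppose that $S$ is measurable and discriminating. Fubini's theorem and the first property give $(\PP\otimes\mu)(S)=0$. Translation invariance and the second property give
\[
(\PP\otimes\mu)(S)=\int_\D\PP\{\omega\mid(\omega,\xi(\omega)+\sigma)\in S\}\,d\mu(\sigma)=\PP(A)>0,
\]
a contradiction.

2. By the isomorphism theorem for atomless Borel probabilities on standard Borel spaces \cite[Theorem 17.41]{Ke}, we may discard a null set and identify $A$, with its normalized measure, with $(\D,\mu)$. By the same theorem we may take the set $T$ of (Cov) inside $\D$. Suppose that $S$ is discriminating. For $b\in T$, the second property with $\tau(\omega)=\omega+b$ shows that $\{a\in\D\mid(a+b,a)\notin S\}$ is null. By (Cov), some $a$ lies in none of these sets. Then $(\omega,a)\in S$ for all $\omega$ in the non-null set $a+T$, which contradicts the first property.
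\end{proof}

\end{document}
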